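# One Counterfactual Is Enough: Auditing Feature Sensitivity Beyond Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Yadav, Moshkovitz and Chaudhuri showed that one counterfactual explanation tells an auditor whether a linear classifier depends on a given feature. We show that linearity is not needed. For every real-analytic model and all but countably many decision thresholds, the counterfactual of one random input almost surely changes exactly those features on which the classifier depends. This covers polynomials of any degree, Gaussian kernel machines and neural networks with analytic activations. For polynomial classifiers with no condition on the threshold, we find the degree at which constant-query auditing ends. Quadratics need two queries, cubics at most four, and quartics $\epsilon^{-1+o(1)}$ in high dimension, where $\epsilon$ is the sensitivity to be detected. With labels alone, quadratics already need $\Omega(1/\epsilon)$ queries.

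## 1 Introduction

An external auditor often has to decide whether a confidential model uses a feature that it should ignore. The auditor can submit inputs, and may receive an explanation with each prediction. How many submissions does the decision take?

Yadav, Moshkovitz and Chaudhuri [1] formalized this question. Their central result is that one counterfactual query audits any linear classifier. Later work shows that one such query recovers the whole hyperplane under any differentiable norm [3], and treats perturbed counterfactuals for halfspaces [5]. These arguments use the fact that one piece of a hyperplane determines the rest. For polynomial, kernel and neural classifiers, the best general guarantee we know is that of random testing, which takes order $1/\epsilon$ queries and ignores the explanations.

There is a reason to doubt that more is possible. A counterfactual that changes a feature proves that the feature matters, but one that leaves it unchanged proves nothing in general [6]. A single counterfactual is also far from determining a non-linear model.

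We show that the missing converse holds almost surely for a large class of models, so that they can be audited without being learned. Our contributions are the following.

- We extend the one-query theorem of [1] to every real-analytic model, outside a countable set of thresholds. The error probability remains zero, and the query audits all features at once.
- We audit all quadratic classifiers with two queries and all cubic classifiers with four, in every dimension and for every $\epsilon>0$.
- We prove that for quartic classifiers, counterfactuals can be nearly useless. In particular, the exceptional thresholds in the first result cannot be removed.
- We show that two labels audit a linear classifier, which improves the $O(d\log(2c/\epsilon))$ anchor bound of [1]. Quadratics need $\Omega(1/\epsilon)$ labels.
- We show that for polynomial models with a random threshold, polynomially many bits of one counterfactual suffice.

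## 2 Preliminaries

We use the protocol of [1]. A data scientist (DS) holds a classifier $h:\mathbb R^d\to\{-1,1\}$ from a known class $\mathcal H$, where $d\ge2$. The auditor adaptively submits points of $\mathbb R^d$. The DS answers each one truthfully with a label and an explanation.

**Classifiers.** For a real-analytic $f$, let $h_f(x)=+1$ if $x$ is in the closure of $\{f>0\}$, and $h_f(x)=-1$ otherwise. This is $\operatorname{sign}f$ with a rule for ties. The decision boundary $\Sigma$ is the topological boundary of the positive class. It is contained in $Z(f)=\{f=0\}$.

**Counterfactuals.** A counterfactual of $x$ is a point $z$ nearest to $x$, in Euclidean distance, in the closure of the opposite class. As in [3, 4], the closure makes the minimum exist. Equivalently, $z$ is a nearest point of $\Sigma$. The DS breaks ties arbitrarily and returns $\bot$ if $h$ is constant.

**Sensitivity.** The classifier is *sensitive* to feature $i$ if two inputs that differ only in coordinate $i$ get different labels. The feature of interest (FoI) is the last one. We write $x=(y,u)$ with $y\in\mathbb R^n$ and $n=d-1$. A pair $(y,a),(y,b)$ is *responsive* if its labels differ. The score is
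$$s(h)=\Pr_{(y,a,b)\sim\mu}\big[h(y,a)\ne h(y,b)\big].$$
We allow any pair distribution $\mu$ of full support under which $y$ has a density. *Gaussian pairs* means that $(y,a,b)$ is standard Gaussian.

**Definition 1 ([1]).** An $(\epsilon,\delta)$-auditor for $\mathcal H$ satisfies the following for every $h\in\mathcal H$. If $s(h)=0$, it answers `No` with probability one. If $s(h)>\epsilon$, it answers `Yes` with probability at least $1-\delta$.

We write $T$ for the worst-case number of queries.

## 3 Auditing Feature Sensitivity

Call a counterfactual $z$ of $x$ *flat* if $z_d=x_d$. If the classifier ignores the FoI, then all its counterfactuals are flat, since undoing a change in the FoI would shorten the distance. Our task is to understand when a sensitive classifier can also produce flat counterfactuals.

**Baseline.** Testing $O(\frac1\epsilon\log\frac1\delta)$ random pairs audits any class [1].

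### 3.1 Analytic Classifiers

Our first auditor, `AlgOne`, queries one point $x$ drawn from any distribution with a density. It answers `Yes` exactly when it receives a counterfactual that is not flat. This is the test that [1] uses for hyperplanes. What is new is the class on which we prove it correct.

**Definition 2.** A real-analytic $f:\mathbb R^d\to\mathbb R$ is *regular* if the following hold.

- (R1) $\nabla f\neq0$ on $Z(f)$.
- (R2) For each $i$, if $\partial_if$ vanishes identically on one connected component of $Z(f)$, then it vanishes on all of $Z(f)$.

Let $\mathcal H_{\rm reg}=\{h_f: f\text{ regular}\}$.

Condition (R2) is automatic when $Z(f)$ is connected. So $\mathcal H_{\rm reg}$ contains all linear classifiers, and more generally every $h_f$ with a connected nonsingular zero set.

**Theorem 1.** *For every $\epsilon\in[0,1]$, `AlgOne` is an $(\epsilon,0)$-auditor for $\mathcal H_{\rm reg}$ with $T=1$. Moreover, for non-constant $h\in\mathcal H_{\rm reg}$, the set $\{i:z_i\ne x_i\}$ almost surely equals the set of features to which $h$ is sensitive.*

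Regularity places no restriction on the architecture or weights of an analytic model. It excludes only a few thresholds.

**Theorem 2.** *Let $F:\mathbb R^d\to\mathbb R$ be real-analytic. Then $F-t$ is regular for all but countably many $t\in\mathbb R$. If $F$ is a polynomial, there are only finitely many exceptions.*

Thus one query audits a network of any size with sigmoid, tanh, softplus or GELU activations, or a Gaussian kernel machine, at all but countably many thresholds. An arbitrarily small continuous random perturbation of the threshold avoids the exceptions almost surely. The auditor need not know $F$, $t$, $\mu$ or $\epsilon$. Randomness in the query is necessary: a fixed query cannot distinguish a ball centered level with it from the cylinder over that ball.

The idea is that $x-z$ is normal to the boundary at $z$. If feature $i$ matters, the boundary points whose normal has no $i$-th component form a null subset of the boundary. Their normal lines then fill only a null subset of $\mathbb R^d$. Both proofs are in Appendix A.2.

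### 3.2 Polynomial Classifiers

We now drop regularity. Let
$$\mathcal H_k=\{h_f: f\text{ a real polynomial of degree at most }k\}.$$
The class $\mathcal H_1$ consists of the linear classifiers. For $k\geq2$, a part of the boundary that ignores the FoI can shield a part that uses it. For example, if $f=y_1u$, every query with $|y_1|<|u|$ has a flat counterfactual.

#### 3.2.1 Degrees Two and Three

Our auditor `AlgPoly` first queries a random pair whose FoI values are very large and of opposite sign. We prove that a cubic with score above $\epsilon$ can survive this test only if its boundary contains a hyperplane parallel to the FoI axis. In that case the first counterfactual identifies the hyperplane. Two more queries, far out on its two sides, then look behind it.

**Theorem 3.** *For every $d$, $\mu$ and $\epsilon\in(0,1)$, `AlgPoly` is an $(\epsilon,0)$-auditor for $\mathcal H_2$ with $T=2$ and for $\mathcal H_3$ with $T=4$. For Gaussian pairs and $\epsilon<1/2$, no $(\epsilon,0)$-auditor for $\mathcal H_2$ has $T=1$.*

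The locations of the queries depend on $d$, $\mu$ and $\epsilon$, but their number does not. Appendix A.3 contains the algorithm and the upper bounds. The lower bound is in Appendix A.4.

#### 3.2.2 Degree Four

A quartic boundary can consist of a round cylinder and a small ellipsoid just outside it. Only queries in a narrow range of directions notice the ellipsoid.

**Theorem 4.** *Let $d\ge3$, $\epsilon\in(0,1/2)$ and $\delta<1$. Consider $(\epsilon,\delta)$-auditors for $\mathcal H_4$ that receive counterfactuals.*

*(a) For Gaussian pairs and every integer $2\le m\le d-1$,*
$$T\ge(1-\delta)\,64^{-(m-1)}\,\epsilon^{-\frac{m-1}{m+1}}.$$
*In particular, $T\ge(1-\delta)\,\epsilon^{-1}\,2^{-8\sqrt{\log_2(1/\epsilon)}}$ whenever $d\ge\sqrt{\log_2(1/\epsilon)}$.*

*(b) There is a pair distribution, depending on $\epsilon$, for which $T\ge(1-\delta)\lfloor1/(2\epsilon)\rfloor$.*

For constant $\delta>0$, part (b) matches random testing up to a constant factor. By Theorems 3 and 4, $\mathcal H_k$ can be audited with a number of queries independent of $d$ and $\epsilon$ **if and only if $k\le3$**. See Appendix A.4 for the proof.

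### 3.3 Auditing with Labels Alone

To see how much of this is due to the explanations, we remove them.

**Theorem 5.** *(a) For every $\mu$ and $\epsilon\in(0,1)$, $\mathcal H_1$ has a deterministic $(\epsilon,0)$-auditor that uses two labels.*

*(b) For Gaussian pairs and $\epsilon\in(0,1/2)$, every label-only $(\epsilon,\delta)$-auditor for $\mathcal H_2\cap\mathcal H_{\rm reg}$ has $T\ge(1-\delta)(1/\epsilon-1)$.*

Part (a) holds whatever explanations accompany the labels, so it covers worst-case anchors. It also shows that for linear classifiers and $\epsilon>0$, counterfactuals save at most one query. The unbounded advantage begins at degree two. The two parts are proved in Appendices A.3 and A.4.

**Table 1.** Query complexity in the worst case over $\mu$, for $d\ge3$ and constant $\delta\in(0,1)$. All constant entries hold with $\delta=0$.

| Class | Bound from [1] | Labels only | Counterfactuals |
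|---|---|---|---|
| $\mathcal H_1$ | $1$ (counterfactuals), $O(d\log\frac{2c}{\epsilon})$ (anchors) | $\le2$ | $1$ |
| $\mathcal H_{\rm reg}$ | $O(1/\epsilon)$ | $\Theta(1/\epsilon)$ | $1$ |
| $\mathcal H_2$ | $O(1/\epsilon)$ | $\Theta(1/\epsilon)$ | $\le2$ |
| $\mathcal H_3$ | $O(1/\epsilon)$ | $\Theta(1/\epsilon)$ | $\le4$ |
| $\mathcal H_k$, $k\ge4$ | $O(1/\epsilon)$ | $\Theta(1/\epsilon)$ | $\Theta(1/\epsilon)$ |

## 4 Discussion

**Approximate Counterfactuals.** Like the auditor of [1], `AlgOne` tests an exact equality. For polynomial models with a random threshold, finite precision is enough. Write $\mathbb B^d_r$ for the closed ball of radius $r$ about the origin of $\mathbb R^d$.

**Theorem 6.** *Let $\epsilon,\delta,\sigma\in(0,1)$ and $k\geq1$. Assume that*

- *a random pair lies in $\mathbb B^d_1$ with probability at least $1-\epsilon/2$;*
- *$F$ is a polynomial of degree at most $k$ with $\|\nabla F\|\le1$ and $\|\nabla^2F\|_{\rm op}\le1$ on $\mathbb B^d_3$;*
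- *$h=h_{F-t}$, where $t$ is random with density at most $1/\sigma$.*

*Put $\eta=\epsilon(\sigma\delta/8)^{11dk}$. The auditor queries one uniform $x\in\mathbb B^d_1$, independent of $t$. Unless $h$ is constant, it receives an arbitrary number $\tilde z$ with $|\tilde z-z_d|\le\eta/2$. It answers `Yes` exactly when it receives such a number and $|\tilde z-x_d|>\eta/2$. Then it never answers `Yes` when $s(h)=0$, and*
$$\Pr_{t,x}\big[s(h)>\epsilon\text{ and the answer is }\texttt{No}\big]\le\delta.$$

The first two assumptions can always be met by rescaling the inputs and then the output, which rescales $\sigma$. So $O(dk\log\frac8{\sigma\delta}+\log\frac1\epsilon)$ bits of one coordinate suffice. The proof is in Appendix A.5.

**Other Norms.** Theorem 1 also holds for $\ell_p$ counterfactuals with $1<p<\infty$ (Appendix A.6).

**Binary Features.** Suppose the FoI is a bit $j$ that counterfactuals may not change, and $h(y,j)=h_{F_j-t}(y)$ with $F_0,F_1$ analytic. Query $(y,0)$ and $(y,1)$ for a random $y$ with a density. For all but countably many $t$, almost surely, the two answers differ in their labels or $y$-coordinates exactly when $h$ is sensitive to the bit (Appendix A.6).

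**Limitations.** Theorem 2 does not extend to ReLU networks. For instance, $y_1+\max(u,0)$ gives flat counterfactuals on an open set of queries at every threshold. `AlgOne` can sample its query from any data distribution with a density. In contrast, the auditors of Theorems 3 and 5(a) use the freedom, granted by the protocol, to query far from the data.

## 5 Related Work

**Auditing with Guarantees.** The protocol, the score and the flatness test come from [1], which is the closest work. Yan and Zhang [2] audit demographic parity from labels. Bhattacharjee and von Luxburg [12] bound the cost of checking the explanations themselves, whereas we assume a truthful DS.

**Learning from Counterfactuals.** Otto et al. [3] extract a linear classifier with one counterfactual under differentiable norms and with $d+1$ under other norms. Mansouri et al. [4] study learning with a nearest contrastive example for classes such as thresholds, boxes and Boolean formulas. Alavi Razavi Ravari et al. [5] learn halfspaces from perturbed examples. Dissanayake and Dutta [7] use the normality of $x-z$ to approximate smooth convex boundaries by polytopes, and Khouna et al. [8] reconstruct decision trees. All of these recover the model, which our auditors do not.

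**Limits of Explanations.** Wachter et al. [6] caution that an unchanged attribute need not be irrelevant. Bilodeau et al. [13] prove impossibility results for feature attributions. Theorems 1 to 4 describe when the first concern can be overcome.

**Techniques.** Testing a linear weight by a large change in one feature goes back to Lowd and Meek [9]. Hiding a small cap among many is a standard source of lower bounds in active learning [10]. The exponent $\frac{m-1}{m+1}$ appears in the membership-query bound of Hopkins, Kane and Lovett [11]. We add the cylinder that hides the caps from counterfactuals.

## 6 Conclusions and Future Work

One counterfactual audits an analytic model of any size at all but countably many thresholds. For polynomial classifiers at arbitrary thresholds, a constant number of queries suffices exactly up to degree three. We have not determined whether zero-error auditing of cubics takes two, three or four queries. It also remains to treat $\ell_1$ counterfactuals and errors larger than those of Theorem 6.

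## A Appendix

### A.1 Tools

We use the following known facts. "Null" means of measure zero, and "vertical" means parallel to the FoI axis.

- **(F1)** A nonzero analytic function on a connected analytic manifold has a null zero set.
- **(F2)** An analytic function on $\mathbb R^d$ has at most countably many critical values [14].
- **(F3)** Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic set is null if it has empty interior, and finite if it is countable. If polynomials in $m$ variables have no non-constant common factor, their common real zero set has dimension at most $m-2$. See [15].
- **(F4)** Let $V\subset\mathbb R^m$ be a convex body, let $S\subseteq V$ have positive volume, and let $P$ be a polynomial of degree at most $k$. Then $\sup_V|P|\le(4m\operatorname{vol}V/\operatorname{vol}S)^k\sup_S|P|$ [16].

**Lemma 1.** *Let $f$ be analytic and $h=h_f$.*

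*(a) $s(h)=0$ if and only if no pair is responsive.*

*(b) If $h$ is not sensitive to feature $i$, then every counterfactual $z$ of $x$ has $z_i=x_i$.*

*(c) Let $z$ be a counterfactual of $x\notin\Sigma$. Then $h$ is constant on the open ball about $x$ of radius $\|x-z\|$, and $h(x)f\ge0$ on its closure. If $\nabla f(z)\ne0$, then $x-z=\lambda\nabla f(z)$ for some $\lambda\ne0$.*

*Proof.* (a) Suppose $h(y,a)=1$ and $h(y,b)=-1$. The negative class is open, so we can perturb $(y,a)$ to get $f(y,a)>0$ while keeping $h(y,b)=-1$. All nearby triples are then responsive, and full support gives $s(h)>0$. The converse is immediate.

(b) The closure of the opposite class is invariant under changes in coordinate $i$. If $z_i\ne x_i$, replacing $z_i$ by $x_i$ gives a closer point of it.

(c) The open ball contains no point of the opposite class. Also $hf\ge0$ everywhere, so continuity gives the claim on the closure. Since $f(z)=0$, the point $z$ is an extremum of $f$ on the bounding sphere. The last claim is the Lagrange condition. ∎

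**Lemma 2.** *Let $f$ be analytic, and let $N$ be a null subset of the hypersurface $M=\{f=0,\nabla f\ne0\}$. Then almost every $x\in\mathbb R^d$ has no counterfactual in $N$.*

*Proof.* By Lemma 1(c), every $x$ with a counterfactual in $N$ lies in the image of $N\times\mathbb R$ under $(z,\lambda)\mapsto z+\lambda\nabla f(z)$. (For $x\in\Sigma$ take $\lambda=0$.) This is a smooth map from the $d$-dimensional manifold $M\times\mathbb R$ to $\mathbb R^d$, so it takes null sets to null sets. ∎

### A.2 Auditing Analytic Classifiers

*Proof of Theorem 1.* Let $f$ be regular, $h=h_f$ and $Z=Z(f)$. If $h$ is constant, the auditor correctly answers `No`. Otherwise, by (R1), $Z$ is a closed analytic hypersurface, $\Sigma=Z$, and the positive class is $\{f\ge0\}$. Fix a feature $i$. By (R2) there are two cases.

*Case 1: $\partial_if$ vanishes on all of $Z$.* The constant vector field $e_i$ is then tangent to $Z$, and its integral curves in $Z$ are line segments. So for $z\in Z$ the set $\{\tau:z+\tau e_i\in Z\}$ is open. It is also closed, hence equal to $\mathbb R$. Every line in direction $e_i$ therefore lies in $Z$ or misses $Z$. In either case $h$ is constant on it. So $h$ is not sensitive to feature $i$, and $z_i=x_i$ by Lemma 1(b).

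*Case 2: $\partial_if$ vanishes identically on no component of $Z$.* There are countably many components, so by (F1) the set $Z\cap\{\partial_if=0\}$ is null in $Z$. Almost surely $x\notin Z$ and, by Lemma 2, every counterfactual of $x$ has $\partial_if(z)\ne0$. Lemma 1(c) gives $x_i-z_i=\lambda\,\partial_if(z)\ne0$. By Lemma 1(b), $h$ is sensitive to feature $i$.

A union over the $d$ features proves the second assertion. Taking $i=d$ and using Lemma 1(a) proves the first. ∎

**Lemma 3.** *Let $F,P$ be analytic on $\mathbb R^d$ with $P\not\equiv0$. For all but countably many $t$, we have $\nabla F\ne0$ on $\{F=t\}$, and $P$ vanishes identically on no component of $\{F=t\}$.*

*Proof.* Discard the critical values, using (F2). By the inverse function theorem, $\{\nabla F\ne0\}$ is covered by countably many analytic charts $U\times I$ in which $F$ is the last coordinate. Here $U$ is an open box and $I$ an open interval.

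In each chart $P\not\equiv0$ by (F1), so we can fix $a_0\in U$ with $P(a_0,\cdot)\not\equiv0$. This analytic function of one variable has countably many zeros. Discard them too, for every chart.

Suppose $t$ remains and $P$ vanishes on a component of $\{F=t\}$. Take a chart that meets this component. The slice $U\times\{t\}$ is connected, so it lies in the component. Then $P(a_0,t)=0$, a contradiction. ∎

*Proof of Theorem 2.* Apply Lemma 3 with $P=1$ and with each $P=\partial_iF$ that is not identically zero. The other partial derivatives satisfy (R2) trivially.

Now let $F$ be a polynomial. On a nonsingular level set, (F1) shows that vanishing on some component is equivalent to vanishing on a nonempty intersection of the level set with an open ball. This is a first-order condition. So the exceptional set is semialgebraic and countable, hence finite. ∎

### A.3 Auditing Polynomials of Degree at Most Three

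For a nonzero polynomial $f$, write
$$f(y,u)=G(y)\,g(y,u),\qquad g=\sum_j g_j(y)u^j,\tag{1}$$
where the $g_j$ have no non-constant common factor. The next lemma lists the ways in which a random query can have a flat counterfactual.

**Lemma 4.** *Suppose $h_f$ is not constant. For almost every $x$, if $x$ has a flat counterfactual $z=(p,x_d)$, then*

*(i) $G(p)=0$, or*

*(ii) $g_j(p)=0$ and $\nabla g_j(p)=0$ for all $j$.*

*If $\deg f\le3$ and $g$ depends on $u$, then (ii) implies that $\deg g=3$, that $G$ is constant, and that $g$ has degree one in $u$.*

*Proof.* Let $\rho=\operatorname{dist}(\cdot,\Sigma)$, and let $X$ be the set of points outside $\Sigma$ where $\rho$ is differentiable. By Rademacher's theorem, $X$ has full measure. If $z$ is a counterfactual of $x\in X$, then $\rho(w)\le\|w-z\|$ for all $w$, with equality at $w=x$. Hence $\nabla\rho(x)=(x-z)/\rho(x)$. So the counterfactual is unique and equals
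$$\pi(x)=x-\rho(x)\nabla\rho(x).$$
It is flat exactly when $\partial_u\rho(x)=0$.

For a polynomial $P$, let $X_P$ be the set of $x\in X$ such that $\pi(x)$ is flat, $P(\pi(x))=0$, and $P$ does not vanish identically on the vertical line through $\pi(x)$. We claim that $X_P$ is null. It is semialgebraic, so otherwise it contains an open box. On that box $\partial_u\rho=0$, so $\rho$ depends only on $y$, and $\pi(y,u)=(p(y),u)$ for some function $p$. Then $P(p(y),\cdot)$ vanishes on an interval, and hence identically. This contradicts the definition of $X_P$.

Discard $X_P$ for $P=g,\partial_1g,\dots,\partial_dg$. Let $W\subset\mathbb R^n$ be the common zero set of the $g_j$. By (F3), $W\times\mathbb R$ has dimension at most $d-2$. By Lemma 2 we may also discard all $x$ having a counterfactual $z\in W\times\mathbb R$ with $\nabla f(z)\ne0$.

Let $x\in X$ be a remaining point with a flat counterfactual $z=(p,x_d)$, and suppose $G(p)\ne0$. Then $g(z)=0$. Since $x\notin X_g$, we get $p\in W$. Hence $0=\nabla f(z)=G(p)\nabla g(z)$. Since $x\notin X_{\partial_ig}$, each $\partial_ig$ vanishes on $\{p\}\times\mathbb R$. Comparing coefficients of $u^j$ gives (ii).

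Finally, let $g_m$ be the top nonzero coefficient, with $m\ge1$. Under (ii) it has degree at least two, so $3\ge\deg g\ge m+2$. The last assertion follows. ∎

**Parameters.** Multiplying all coordinates by one constant preserves degrees and counterfactuals. So assume that a random pair lies in $\mathbb B_1^d$ with probability at least $1-\epsilon/2$. Since $y$ has a density, there is $v>0$ such that every set of volume at most $v$ contains $y$ with probability at most $\epsilon/2$. Define
$$\Omega=\{y:\text{some responsive pair }(y,a),(y,b)\text{ lies in }\mathbb B_1^d\}\subseteq\mathbb B_1^n.$$
Then $\Pr[y\in\Omega]\ge s(h)-\epsilon/2$, and so
$$s(h)>\epsilon\ \Longrightarrow\ \operatorname{vol}\Omega>v.\tag{2}$$

For a polynomial $P$ on $\mathbb R^n$, let $\|P\|=\max_{\mathbb B_2^n}|P|$. Choose $\kappa\ge1$, depending only on $n$, such that whenever $\deg P\le3$ and $\|y\|\le1$,
$$\|P\|\le\kappa\max_{\|w-y\|\le1}|P(w)|,\qquad\max_{\mathbb B_2^n}\|\nabla^2P\|_{\rm op}\le\kappa\|P\|.\tag{3}$$
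Such a $\kappa$ exists by (F4) and because these polynomials form a finite-dimensional space. Put $K=(4n\operatorname{vol}\mathbb B_2^n/v)^3$. Choose $L\ge3$ so that every slab of half-width $4/L$ meets $\mathbb B_1^n$ in volume at most $v$.

**Lemma 5.** *If $f=G(y)(A(y)+uB(y))$ has degree at most three and $s(h_f)>\epsilon$, then $\|A\|\le K\|B\|$.*

*Proof.* The polynomial $f$ vanishes somewhere on the closed segment joining any responsive pair. So for $y\in\Omega$ with $G(y)\ne0$, we have $A(y)+uB(y)=0$ for some $|u|\le1$. This gives $|A(y)|\le\|B\|$. By (2), these $y$ form a set of volume greater than $v$. Apply (F4). ∎

*Proof of Theorem 5(a).* Query $(0,2K)$ and $(0,-2K)$, and answer `Yes` exactly when the labels differ. If $s(h)=0$, they agree by Lemma 1(a). If $s(h)>\epsilon$, then $f=A(y)+uB$ with $B$ a nonzero constant. Lemma 5 gives $|A(0)|\le K|B|$, so they differ. ∎

This proof uses full support only to deduce $B=0$ from $s(h)=0$. That deduction also holds in the setting of the anchor analysis of [1], where classifiers are homogeneous, $y$ is uniform in a ball, and $(a,b)=(0,1)$.

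**Algorithm `AlgPoly`** (for $\mathcal H_k$ with $k\in\{2,3\}$)

1. Independently draw $y$ uniformly from $\mathbb B_1^n$ and $R$ uniformly from $[65\kappa K,66\kappa K]$. Query $x^1=(y,R)$ and $x^2=(y,-R)$.
2. If the DS returns $\bot$, answer `No`. Otherwise let $z^1,z^2$ be the counterfactuals. If the labels differ or a counterfactual is not flat, answer `Yes`.
3. If $k=2$ or $z^1=x^1$, answer `No`.
4. Put $\nu=(x^1-z^1)/\|x^1-z^1\|$ and $o=\langle z^1,\nu\rangle\nu$. Draw a fresh $\xi$ uniformly from $\mathbb B_1^d$. Query
$$x^3=o+(L+\|o\|)\nu+\xi,\qquad x^4=o-(L+\|o\|)\nu+\xi.$$
5. Answer `Yes` if one of the two new counterfactuals is not flat, and `No` otherwise.

*Proof of the upper bounds in Theorem 3.* If $s(h)=0$, the answer is always `No` by Lemma 1(a) and (b).

Let $h=h_f$ with $s(h)>\epsilon$, and factor $f$ as in (1). Then $g$ depends on $u$. Each of $x^1,x^2$ has a density, and so does each of $x^3,x^4$ given the first two answers. So almost surely all queries avoid $Z(f)$ and the null set of Lemma 4. We assume this, suppose that the answer is `No`, and derive a contradiction. There are three cases, and only the first two can occur when $k=2$.

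*Case 1: $\deg g=1$.* Here $g=A(y)+uB$ with $B$ a nonzero constant. Lemma 5 gives $|A(y)|\le K|B|<R|B|$. Since $G(y)\ne0$, the labels of $x^1$ and $x^2$ differ, a contradiction.

*Case 2: $\deg g\ge2$ and $G$ is constant.* Take $G=1$. The counterfactuals $z^1=(p^1,R)$ and $z^2=(p^2,-R)$ are flat, so both satisfy Lemma 4(ii). This is impossible if $\deg g=2$. Otherwise $f=A(y)+uB(y)$ with $B\not\equiv0$ and $\deg B\le2$. Moreover $A$, $B$ and their gradients vanish at $p^1$ and at $p^2$.

Let $p$ be whichever of $p^1,p^2$ is closer to $y$. Let $r=\|y-p\|>0$, and let $D\subset\mathbb R^n$ be the closed ball of radius $r$ about $y$. The two labels agree, so by Lemma 1(c) we have $(A+RB)(A-RB)\ge0$ on $D$. That is,
$$R|B|\le|A|\quad\text{on }D.\tag{4}$$

If $r\ge1$, then (3), (4) and Lemma 5 give $R\|B\|\le\kappa\|A\|\le\kappa K\|B\|$. This contradicts the choice of $R$.

If $r<1$, then $p\in D\subseteq\mathbb B_2^n$. Write $B(w)=(w-p)^\top Q(w-p)$ with $Q$ symmetric, so that $\|B\|\le16\|Q\|_{\rm op}$. For a unit eigenvector $e$ whose eigenvalue has the largest absolute value,
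$$|B(y+re)+B(y-re)-2B(y)|=2r^2\|Q\|_{\rm op}.$$
Hence $\max_D|B|\ge r^2\|B\|/32$. On the other hand, Taylor's theorem at $p$, (3) and Lemma 5 give
$$\max_D|A|\le\tfrac12\kappa\|A\|(2r)^2\le2\kappa Kr^2\|B\|.$$
Now (4) yields $R\le64\kappa K$, again a contradiction.

*Case 3: $\deg g=2$ and $\deg G=1$.* Let $H=\{G=0\}\times\mathbb R$, a vertical hyperplane. Since $G$ does not divide $g$, the polynomial $g$ is nonzero on a dense subset of $H$. At those points $f$ changes sign across $H$. As $\Sigma$ is closed, $H\subseteq\Sigma$.

All four counterfactuals are flat, and Lemma 4(ii) is impossible. So they lie in $H$. Since $H\subseteq\Sigma$, each is the orthogonal projection of its query onto $H$. In particular, $\nu$ is a unit normal of $H$, $\nu_d=0$ and $o\in H$.

The distance from $x^3$ to its counterfactual is $\rho=L+\|o\|+\langle\xi,\nu\rangle$. Let $w\in\mathbb B_1^d$, and suppose $\tau:=\langle w-o,\nu\rangle>4/L$. Since $\tau\le1+\|o\|$, we have $2\rho-\tau\ge2L-3\ge L$. The component of $w-x^3$ orthogonal to $\nu$ has length at most $\|w-\xi\|\le2$. Therefore
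$$\|w-x^3\|^2\le(\rho-\tau)^2+4=\rho^2-\tau(2\rho-\tau)+4<\rho^2.$$
By Lemma 1(c), $h(w)=h(x^3)$. Symmetrically, $h(w)=h(x^4)$ when $\tau<-4/L$.

The two points of a pair have the same value of $\tau$. So $\Omega$ lies in a slab of half-width $4/L$, and $\operatorname{vol}\Omega\le v$. This contradicts (2). ∎

### A.4 Lower Bounds

*Proof of the lower bound in Theorem 3.* Suppose an auditor makes one query, and let $x^*=(y^*,u^*)$ be in the support of its distribution. Let $\Phi$ be the Gaussian distribution function. Choose $c\ne u^*$ so close to zero that $2\Phi(c)(1-\Phi(c))>\epsilon$. Put
$$f_0=y_1-y_1^*,\qquad f_1=(u^*-c)(u-c)f_0.$$
Then $s(h_{f_0})=0$ and $s(h_{f_1})=2\Phi(c)(1-\Phi(c))>\epsilon$.

The two classifiers agree on the open ball of radius $|u^*-c|$ about $x^*$, and $x^*$ lies on both boundaries. So they give the same answer to every query within $|u^*-c|/3$ of $x^*$. Such a query has positive probability. The auditor must answer `No` almost surely on $h_{f_0}$, so it errs with positive probability on $h_{f_1}$. ∎

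The other lower bounds use a standard averaging argument. We let the DS return the lexicographically first counterfactual.

**Lemma 6.** *Let $h_0,\dots,h_N\in\mathcal H$ satisfy $s(h_0)=0$ and $s(h_j)>\epsilon$ for $j\ge1$. Suppose that for each query, at most one $h_j$ gives an answer different from that of $h_0$. Then every $(\epsilon,\delta)$-auditor has $T\ge(1-\delta)N$.*

*Proof.* Run the auditor on $h_0$, where it answers `No` almost surely. Its queries distinguish $h_0$ from at most $T$ of the $h_j$. So some $h_j$ is distinguished with probability at most $T/N$. Outside that event, the run on $h_j$ with the same random choices is identical. Hence $1-\delta\le T/N$. ∎

*Proof of Theorem 5(b).* Choose $N=\lceil1/\epsilon\rceil-1$ disjoint compact intervals $[a_j,b_j]$, each of Gaussian measure $\epsilon$. Put $f_0=1$ and $f_j=(u-a_j)(u-b_j)$. These polynomials are regular, and $s(h_{f_j})=2\epsilon(1-\epsilon)>\epsilon$. Every point is labeled $-1$ by at most one of them. Apply Lemma 6. ∎

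*Proof of Theorem 4.* Put $w=(y_1,\dots,y_m)/\sqrt m$ and fix $\alpha\in(0,1/8]$. For a unit vector $\theta\in\mathbb R^m$, let $w_\perp=w-\langle w,\theta\rangle\theta$ and define
$$f_0=\|w\|^2-1,\qquad q_\theta=\frac{(\langle w,\theta\rangle-1-2\alpha^2)^2}{\alpha^4}+\frac{\|w_\perp\|^2}{\alpha^2}+u^2-1.$$
Let $h_0=h_{f_0}$ and $h_\theta=h_{f_0q_\theta}$. These lie in $\mathcal H_4$, and $s(h_0)=0$. On $E_\theta=\{q_\theta\le0\}$ we have
$$1+\alpha^2\le\langle w,\theta\rangle\le1+3\alpha^2,\qquad\|w_\perp\|\le\alpha.\tag{5}$$

*Each query notices few directions.* Let $D$ be the closed ball about a query $x$ that passes through its counterfactual under $h_0$. If $D$ misses $E_\theta$, then $h_\theta=h_0$ on a neighborhood of $D$, and the answers coincide.

If $\|w(x)\|\le1$, then $D\subseteq\{\|w\|\le1\}$, which misses every $E_\theta$ by (5). Otherwise $D\subseteq\{\langle w,\phi\rangle\ge1\}$, where $\phi=w(x)/\|w(x)\|$. Let $\Delta=\|\phi-\theta\|$. At a point of $D\cap E_\theta$, (5) gives
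$$1\le\langle w,\theta\rangle\langle\theta,\phi\rangle+\langle w_\perp,\phi-\theta\rangle\le1-\tfrac12\Delta^2+3\alpha^2+\alpha\Delta.$$
Thus $\Delta\le(1+\sqrt7)\alpha<4\alpha$. So if $\theta_1,\dots,\theta_N$ have pairwise distances at least $8\alpha$, each query distinguishes at most one $h_{\theta_j}$ from $h_0$.

We can take $N\ge(8\alpha)^{-(m-1)}$. Indeed, a maximal $8\alpha$-separated subset of $\mathbb B_1^{m-1}$ has at least this size by comparing volumes. Lifting it to a hemisphere does not decrease distances.

*The score is large.* Consider the event
$$|\langle w,\theta\rangle-1-2\alpha^2|\le\alpha^2/2,\qquad\|w_\perp\|\le\alpha/2,\qquad|a|\le1/2,\qquad|b|>1.\tag{6}$$
On it we have $f_0>0$, $q_\theta(y,a)<0$ and $q_\theta(y,b)>0$. So the pair is responsive for $h_\theta$.

The allowed set of $w_\perp$ contains a cube of side $\alpha/\sqrt m$. So the allowed set of $w$ has volume at least $\alpha^2(\alpha/\sqrt m)^{m-1}$. It lies in $\{\|w\|^2\le2\}$, where for Gaussian pairs the density of $w$ is at least $(m/2\pi)^{m/2}e^{-m}$. The conditions on $a$ and $b$ hold with probability greater than $1/9$. Since $e\sqrt{2\pi}<7$,
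$$s(h_\theta)>\frac{\alpha^{m+1}}{9\cdot7^m}\ge(\alpha/8)^{m+1}.$$

*Part (a).* Take $\alpha=8\epsilon^{1/(m+1)}$. If $\alpha\le1/8$, Lemma 6 gives the bound. Otherwise the bound is less than one. It then holds because $\operatorname{sign}u$ has score $1/2$, so at least one query is needed.

For the second statement, put $\ell=\log_2(1/\epsilon)>1$ and $m+1=\max(3,\lceil\sqrt\ell\rceil)\le d$. Then $6(m-1)+2\ell/(m+1)\le8\sqrt\ell$, as required.

*Part (b).* Take $m=2$ and $N=\lfloor1/(2\epsilon)\rfloor$. Take $\alpha$ small enough that $N$ separated directions exist. Let $\mu$ be the mixture that gives weight $1/2$ to the Gaussian and, for each $j$, weight $1/(2N)$ to the Gaussian conditioned on (6) for $\theta_j$. It has a positive density, and $s(h_{\theta_j})>1/(2N)\ge\epsilon$. Apply Lemma 6. ∎

### A.5 Auditing with Approximate Counterfactuals

*Proof of Theorem 6.* If $s(h)=0$, every counterfactual is flat and the answer is `No`. For the other direction, put $\gamma=\sigma\delta/8\le1/8$ and $\beta=\max_{\mathbb B_3^d}|\partial_dF|$.

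Suppose first that $\beta\le2\epsilon\gamma$. A fixed pair in $\mathbb B_1^d$ is responsive only if $t$ lies between its two values of $F$. This has probability at most $2\beta/\sigma$. If $s(h)>\epsilon$, the responsive pairs in $\mathbb B_1^d$ have mass greater than $\epsilon/2$. By Markov's inequality, $\Pr_t[s(h)>\epsilon]\le4\beta/(\sigma\epsilon)\le\delta$, and we are done.

Now let $\beta>2\epsilon\gamma$. Almost surely $t\ne F(x)$. Suppose $s(h)>\epsilon$ and the answer is `No`. Both labels occur in $\mathbb B_1^d$, so
$$\rho:=\|x-z\|\le2,\qquad z\in\mathbb B_3^d,\qquad F(z)=t,\qquad|x_d-z_d|\le\eta.$$
We split this event into three parts.

*Part 1: $\rho\le\gamma$.* Then $|t-F(x)|\le\gamma$, which has probability at most $2\gamma/\sigma=\delta/4$.

*Part 2: $\|\nabla F(z)\|\le\gamma$.* Fix $x$ and consider $t>F(x)$. For $r\in[0,2]$, let $\psi(r)$ be the maximum of $F$ on the closed ball of radius $r$ about $x$. This function is nondecreasing and 1-Lipschitz. By Lemma 1(c), $\psi(\rho)=t$.

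The function $r\mapsto\psi(r)-F(x+r(z-x)/\rho)$ is nonnegative and vanishes at $\rho$. So if $\rho<2$ and $\psi$ is differentiable at $\rho$, then $\psi'(\rho)\le\|\nabla F(z)\|\le\gamma$. Lipschitz maps take null sets to null sets, and the image of $\{\psi'\le\gamma\}$ under $\psi$ has length at most $2\gamma$. So these $t$ lie in a set of length at most $2\gamma$. The case $t<F(x)$ is symmetric. The probability of Part 2 is thus at most $4\gamma/\sigma=\delta/2$.

*Part 3: $\rho>\gamma$ and $\|\nabla F(z)\|>\gamma$.* By Lemma 1(c), $x-z=\lambda\nabla F(z)$ with $\gamma\le|\lambda|\le2/\gamma$. Hence $z$ lies in
$$S=\{z'\in\mathbb B_3^d:|\partial_dF(z')|\le\eta/\gamma\}.$$
So $(x,t)$ lies in the image of $S\times[-2/\gamma,2/\gamma]$ under
$$\Psi(z,\lambda)=\big(z+\lambda\nabla F(z),\,F(z)\big).$$
On this set the derivative
$$D\Psi=\begin{pmatrix}I+\lambda\nabla^2F&\nabla F\\ \nabla F^\top&0\end{pmatrix}$$
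has operator norm at most $2+2/\gamma\le3/\gamma$. Since $\eta/(\gamma\beta)\le\gamma^{11dk-2}\le\gamma^{9dk}$, fact (F4) gives
$$\operatorname{vol}S\le4d\,3^d\gamma^{9d}\operatorname{vol}\mathbb B_1^d.$$
The density of $(x,t)$ is at most $1/(\sigma\operatorname{vol}\mathbb B_1^d)$. By the area formula, Part 3 has probability at most
$$\frac1\sigma\Big(\frac3\gamma\Big)^{d+1}\frac4\gamma\cdot4d\,3^d\gamma^{9d}\le\frac\delta8\,\gamma^{6d-6}\le\frac\delta8.$$
Here we used $1/\sigma=\delta/(8\gamma)$, $3\le\gamma^{-1}$, $16\le\gamma^{-2}$ and $d\,3^d\le\gamma^{-d}$. The three probabilities sum to less than $\delta$. ∎

### A.6 Other Norms and Binary Features

**$\ell_p$ counterfactuals.** Let $1<p<\infty$. Lemma 1(b) is unchanged. The Lagrange condition becomes $x-z=\lambda J(\nabla f(z))$, where $J(v)_j=\operatorname{sign}(v_j)|v_j|^{1/(p-1)}$. The map $J$ preserves the set of nonzero coordinates.

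To recover Lemma 2, split $N$ into finitely many pieces according to the set $I$ of nonzero coordinates of $\nabla f$. Let $J_I$ be $J$ with the coordinates outside $I$ set to zero. On the piece indexed by $I$, we have $z+\lambda J(\nabla f(z))=z+\lambda J_I(\nabla f(z))$. The right side is smooth on the open set where $\partial_jf\ne0$ for all $j\in I$. So each piece has a null image, and the proof of Theorem 1 applies as written.

**Binary features.** If the two classifiers $h(\cdot,0)$ and $h(\cdot,1)$ coincide, their answers agree almost surely. This is because nearest points are unique almost everywhere, by the first paragraph of the proof of Lemma 4.

Otherwise $P=F_0-F_1\not\equiv0$. Exclude the countably many $t$ given by Lemma 3 for $F_0$ and $P$. If $h(\cdot,0)$ is constant, then $h(\cdot,1)$ either has the opposite constant label or returns a counterfactual instead of $\bot$. So the answers differ. If $h(\cdot,0)$ is not constant, then by (F1) and Lemma 2 its counterfactual $z$ almost surely satisfies $P(z)\ne0$. Then $F_1(z)\ne t$, so $z$ is not a counterfactual for $h(\cdot,1)$, and again the answers differ. ∎
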